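# A necessary and sufficient condition for solving monotone hierarchical variational inequalities by a strongly convergent method in dimension at least three

Claude

*Autonomous unpublished manuscript*

## Abstract

We fix the upper-level operator Φ of a hierarchical variational inequality problem in a separable Hilbert space of dimension at least three. We ask whether some method converges strongly to a solution for every bounded constraint set, given access to that set only through the lower-level mappings. For an everywhere defined maximal monotone Φ, such a method exists if and only if, away from its zeros, Φ is locally strictly pseudomonotone and locally of type $(S)_+$. The same criterion holds, with no monotonicity assumed, for $C^1$ operators with a boundedly compact zero set, and hence for all $C^1$ operators on $\mathbb R^d$, $d\ge3$.

When the criterion fails, no randomized method has worst-case success probability above $1/2$, even for a single convex minimization constraint. When it holds and Φ is monotone and Lipschitz, the multistep hybrid extragradient algorithm, with constant inner parameters and suitable explicit step sizes, converges strongly whenever a solution exists. No error bound is needed.

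## 1 Introduction and formulations

### 1.1 Variational inequalities and constraint systems

Throughout, $H$ is a separable real Hilbert space. For $\Phi:H\to2^H$ and a nonempty closed convex set $D$, put
$$\mathrm{VI}(D,\Phi)=\{x\in D:\ \text{some }u\in\Phi x\text{ satisfies }\langle u,y-x\rangle\ge0\text{ for all }y\in D\}.$$

Following Ceng et al. [1], a *constraint system* on a closed convex set $C$ consists of the following problems, where "ism" means inverse-strongly monotone.

1. Generalized mixed equilibrium problems $\Theta_k(x,y)+\varphi_k(y)-\varphi_k(x)+\langle A_kx,y-x\rangle\ge0$ for all $y\in C$, with $k\le M$. Here $A_k:H\to H$ is $\mu_k$-ism, and $\Theta_k,\varphi_k$ satisfy the hypotheses of [1, Proposition 1.1].
2. Inclusions $0\in B_ix+R_ix$, $i\le N$, with $B_i$ $\eta_i$-ism and $R_i$ maximal monotone with domain $C$.
3. A general system of variational inequalities, written as $x=Gx$, where $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$, $F_j$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$.
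4. The equation $x=Tx$, where $T:C\to C$ is $\xi$-strictly pseudocontractive.

Their common solution set $\Omega$ is assumed nonempty. It is the fixed point set of one nonexpansive mapping $U$ (Lemma 2.1).

### 1.2 Hierarchical variational inequalities

The hierarchical variational inequality problem (HVIP) is to find a point of $\mathrm{VI}(\Omega,\Phi)$. Strong convergence is proved in [1] for $\Phi=\mu F-\gamma S$, where $F$ is Lipschitz and $\eta$-strongly monotone and $S$ is nonexpansive. The proof uses $\gamma<\mu\eta$, which makes Φ strongly monotone. Strong monotonicity also underlies the hybrid steepest-descent method [2] and the viscosity method [3]. Suzuki [4] extended the latter to Meir–Keeler contractions.

For merely monotone Φ, the known results use iterated limits [5], impose additional conditions involving the lower level [6, 7], or estimate gap functions (see [8, 9] and their references). Computable rates of convergence can fail to exist even in the strongly monotone case [10, 11], but this does not prevent convergence. These works do not identify what must be assumed about Φ.

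### 1.3 Methods

A *fixed point instance of radius $R$* is a nonexpansive $U:H\to H$ such that $\Omega=\mathrm{Fix}(U)$ is nonempty and lies in $\{\|x\|\le R\}$. A query $q$ is answered by $Uq$.

A *minimization instance of radius $R$* is a continuous convex $\varphi:H\to\mathbb R$ such that $\Omega=\operatorname{argmin}\varphi$ is nonempty and lies in that ball. A query $(q,r)\in H\times(0,\infty)$ is answered by $\operatorname{prox}_{r\varphi}(q)$, $\varphi(q)$ and $\partial\varphi(q)$. This is the constraint system with $C=H$, $M=1$, $\Theta_1=0$, $A_1=0$ and all other constraints trivial.

A *deterministic method* is any rule that, at step $n$, chooses a query from the earlier answers, receives the answer, and outputs a point $x_n$. The rule may depend arbitrarily on Φ and $R$. It need not be continuous or computable. A *randomized method* is a family of such rules indexed by a random seed, whose queries and outputs are measurable on each fixed instance. A run *succeeds* if $x_n$ converges strongly to a point of $\mathrm{VI}(\Omega,\Phi)$.

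### 1.4 Problem to be considered

**Problem 1.1** For which operators Φ does some method succeed on all instances? For which of them does the algorithm of [1] already succeed?

The answer involves local forms of strict pseudomonotonicity [12] and of Browder's condition $(S)_+$ [13].

**Definition 1.1** The operator Φ is *regular at $w$* if there is an open ball $B$ centred at $w$ with the following properties.

- **(P)** If $x,y\in B$ are distinct, $u\in\Phi x$, $u'\in\Phi y$ and $\langle u,y-x\rangle\ge0$, then $\langle u',y-x\rangle>0$.
- **(S)** If $y_n\in B$, $u_n\in\Phi y_n$, $y_n\rightharpoonup w$ and $\limsup_n\langle u_n,y_n-w\rangle\le0$, then $y_n\to w$.

It is *admissible* if it is regular at every $w$ with $0\notin\Phi w$.

We consider two classes of operators:

- **(M)** maximal monotone operators with domain $H$;
- **(D)** $C^1$ mappings $H\to H$ whose zero set meets each closed ball in a compact set.

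For $\dim H\ge3$, Theorem 3.1 shows that admissibility answers the first question in both classes. Theorem 3.2 shows that, for monotone Lipschitz operators, the algorithm of [1] with suitable parameters succeeds whenever Φ is admissible.

Several ingredients are classical. For norms, admissibility is the rotundity and Kadec–Klee condition of Fan and Glicksberg [14]. The sufficiency proofs use iterative regularization [15] and outer approximation [16]. The necessity proof combines a resisting oracle [17] with Gold's diagonal argument [18], and the threshold $1/2$ has an analogue in inductive inference [19]. The differential test (3.3) for pseudomonotonicity appears in [20]. To our knowledge, the equivalence of admissibility with the existence of a convergent method is new.

## 2 Preliminaries

We write $B(w,r)$ for an open ball, $\mathbb B$ for the closed unit ball, $d_K$ for the distance to $K$, and $a_+=\max\{a,0\}$. All intervals are nonempty.

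Given a constraint system, fix $r_k\in(0,2\mu_k)$, $s_i\in(0,2\eta_i)$, $\beta\in[0,1)$ and $\vartheta\in(\xi,1)$. Let $T^{(\Theta_k,\varphi_k)}_{r_k}:H\to C$ be the equilibrium resolvent, and put
$$X_k=T^{(\Theta_k,\varphi_k)}_{r_k}(I-r_kA_k),\qquad Y_i=(I+s_iR_i)^{-1}(I-s_iB_i),$$
$$U=\beta I+(1-\beta)\big(\vartheta I+(1-\vartheta)T\big)G\,Y_N\cdots Y_1X_M\cdots X_1.\tag{2.1}$$

**Lemma 2.1** *The mapping $U$ is nonexpansive and $\mathrm{Fix}(U)=\Omega$.*

*Proof* The resolvents are firmly nonexpansive [1, Proposition 1.1, Lemma 2.3]. Hence $X_k$, $Y_i$, $G$ and $\vartheta I+(1-\vartheta)T$ are averaged, and their fixed point sets are the solution sets of the respective constraints. A composition of averaged mappings with a common fixed point has exactly the common fixed points [21]. □

**Lemma 2.2** *Let $D$ be nonempty, closed and convex.*

(i) [21] *An operator Φ of class* (M) *is locally bounded and has closed convex values. If $x_n\to x$, $u_n\in\Phi x_n$ and $u_n\rightharpoonup u$, then $u\in\Phi x$. Moreover,*
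$$\mathrm{VI}(D,\Phi)=\{x\in D:\langle u,x-y\rangle\le0\text{ for all }y\in D,\ u\in\Phi y\}.\tag{2.2}$$
*This set is closed and convex. It is nonempty if $D$ is bounded, and a singleton if Φ is strongly monotone.*

(ii) [22, 23] *If Φ is a continuous mapping and $D$ is bounded, then $\mathrm{VI}(D,\Phi)\neq\emptyset$ provided that $D$ is finite-dimensional or Φ is pseudomonotone on $D$. The latter means that $\langle\Phi x,y-x\rangle\ge0$ implies $\langle\Phi y,y-x\rangle\ge0$ for $x,y\in D$.*

(iii) [21] *If $U$ is nonexpansive, then $E=I-U$ is monotone, and $\langle Ex,x-y\rangle\ge\frac12\|Ex\|^2$ for $y\in\mathrm{Fix}(U)$. If $x_n\rightharpoonup x$ and $Ex_n\to0$, then $Ex=0$.*

(iv) [1, Lemma 2.12] *If $a_n\ge0$, $t_n\in(0,1]$, $\sum t_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.*

Let Φ be of class (M), let $\Psi:H\to H$ be Lipschitz and $\sigma$-strongly monotone, and let $U$ be nonexpansive. For $\lambda>0$ and $\alpha\in(0,1]$, put $\Phi_\alpha=(1-\alpha)\Phi+\alpha\Psi$. The mapping $(I+\lambda\Phi_\alpha)^{-1}U$ is a contraction with constant $(1+\lambda\alpha\sigma)^{-1}$. Its fixed point $z_{\lambda,\alpha}$ is the unique solution of
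$$0\in Ez+\lambda\Phi_\alpha z.\tag{2.3}$$

**Lemma 2.3** *Let $\Omega=\mathrm{Fix}(U)$ and $\Sigma=\mathrm{VI}(\Omega,\Phi)\ne\emptyset$. Suppose that Φ is regular at each point of Σ that is not a zero of Φ. Then $z_{\lambda,\alpha}$ converges strongly to the unique point $x^*$ of $\mathrm{VI}(\Sigma,\Psi)$ as $(\lambda,\alpha)\to(0,0)$ in any manner.*

*Proof* Let $\lambda_n,\alpha_n\to0$ and $z_n=z_{\lambda_n,\alpha_n}$. By strong monotonicity in (2.3), for all $y\in H$ and $u\in\Phi y$,
$$\big\langle\lambda_n^{-1}Ey+(1-\alpha_n)u+\alpha_n\Psi y,\ z_n-y\big\rangle\le-\alpha_n\sigma\|z_n-y\|^2.\tag{2.4}$$

*Case 1: $0\in\Phi x^*$.* Taking $y=x^*$ and $u=0$ gives
$$\sigma\|z_n-x^*\|^2\le-\langle\Psi x^*,z_n-x^*\rangle,\tag{2.5}$$
so $\{z_n\}$ is bounded. Pairing (2.3) with $z_n-x^*$ gives
$$\tfrac12\|Ez_n\|^2\le-\lambda_n\alpha_n\langle\Psi z_n,z_n-x^*\rangle\to0.$$
Thus all weak cluster points lie in Ω. By (2.4) with $y\in\Omega$ and by (2.2), they lie in Σ. The upper limit of the right side of (2.5) is therefore nonpositive, and $z_n\to x^*$.

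*Case 2: $0\notin\Phi x^*$.* Choose $B=B(x^*,\varepsilon)$ on which Φ is bounded and (P) and (S) hold. Any smaller $\varepsilon$ also works. Two distinct solutions in $B$ would contradict (P). Since Σ is convex, $\Sigma=\{x^*\}$.

Suppose that $\|z_n-x^*\|\ge\varepsilon$ along a subsequence. Along it, put
$$t_n=\frac{\varepsilon}{2\|z_n-x^*\|},\qquad y_n=x^*+t_n(z_n-x^*),$$
and choose $u_n\in\Phi y_n$. The vector $z_n-y_n$ is a positive multiple of $y_n-x^*$. Hence (2.4) at $y_n$ yields
$$\frac{\|Ey_n\|^2}{2\lambda_n}+(1-\alpha_n)\langle u_n,y_n-x^*\rangle\le-\alpha_n\langle\Psi y_n,y_n-x^*\rangle\to0.$$
It follows that $Ey_n\to0$ and $\limsup\langle u_n,y_n-x^*\rangle\le0$.

Let $y\in\Omega$ and $u\in\Phi y$. Since $y_n-y=t_n(z_n-y)+(1-t_n)(x^*-y)$, relations (2.4) and (2.2) give
$$\langle(1-\alpha_n)u+\alpha_n\Psi y,\ y_n-y\rangle\le\alpha_n\|\Psi y\|\,\|x^*-y\|.$$
So every weak cluster point of $\{y_n\}$ lies in Σ, that is, $y_n\rightharpoonup x^*$. By (S), $y_n\to x^*$. This contradicts $\|y_n-x^*\|=\varepsilon/2$. □

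The next definition describes a way to shrink the constraint set so that it avoids the queries of a method while its solutions are moved to a prescribed region.

**Definition 2.1** A *trap* for Φ consists of a closed set $Q$, possibly empty, a continuous function $\pi:H\to\mathbb R$, an open interval $J$, and a nonempty family $\mathcal K$ of nonempty bounded closed convex sets containing $Q$. We require:

- **(T0)** $\mathrm{VI}(D,\Phi)\neq\emptyset$ for each nonempty closed convex subset $D$ of a member of $\mathcal K$.

For every $K\in\mathcal K$ and every open interval $J'\subset J$, we also require an open interval $\Delta_0$ and sets $K(\Delta)\in\mathcal K$, indexed by the open intervals $\Delta\subset\Delta_0$, as follows. Put $D_s=\bigcap_{\Delta\ni s}K(\Delta)$ for $s\in\Delta_0$.

- **(T1)** $K(\Delta)\subset K(\Delta')\subset K$ whenever $\Delta\subset\Delta'$.
- **(T2)** The sets $D_s\setminus Q$ are pairwise disjoint.
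- **(T3)** $\pi(\mathrm{VI}(D_s,\Phi))\subset J'$ for every $s$.

**Lemma 2.4** *If Φ has a trap, there is $R>0$ with the following property. For every randomized method and every $p>1/2$, some minimization instance of radius $R$ has a solution, but the method succeeds on it with probability less than $p$.*

*Proof* Fix $K_0\in\mathcal K$ and $R$ with $K_0\subset R\mathbb B$. Suppose that a method succeeds with probability at least $p>1/2$ on all such instances. Put $\delta=(2p-1)/4$. Choose $m>1/\delta$ open intervals $J_1,\dots,J_m\subset J$ with disjoint closures.

We construct $K_0\supset K_1\supset\cdots$ in $\mathcal K$ and positive numbers $1=\varepsilon_0=\varepsilon_1\ge\varepsilon_2\ge\cdots$. Put
$$\varphi_n=\max_{j\le n}\varepsilon_jd_{K_j}^2,\qquad \varphi_\infty=\sup_n\varphi_n.$$
These functions are convex and bounded by $b(x)=(\|x\|+R)^2$, hence continuous. Their sets of minimizers are $K_n$ and $\bigcap_nK_n$, and the latter is nonempty by weak compactness. By (T0), all of them are instances with a solution.

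Once $K_n$ and $\varepsilon_{n+1}$ are fixed, a *continuation of step $n$* means any $\varphi_l$, $n\le l\le\infty$, arising from any later choices. Each continuation $\varphi$ satisfies
$$\varphi_n\le\varphi\le\max\{\varphi_n,\varepsilon_{n+1}b\}.\tag{2.6}$$
At a point $q\in Q$, every continuation gives the answer $(q,0,\{0\})$, because $0\le\varphi\le d_Q^2$.

*One step.* Suppose that $K_{n-1}$ and $\varepsilon_n$ are fixed, together with a family $K(\cdot)$ as in Definition 2.1 and a current interval Δ with $K(\Delta)\subset K_{n-1}$. Let $(q_n,r_n)$ be the random $n$th query of the method on $\varphi_{n-1}$.

By (T2), some $s\in\Delta$ satisfies $\Pr(q_n\in D_s\setminus Q)=0$. By (T1), there is an open interval $\Delta'\ni s$ of length at most $1/n$, with closure in Δ, such that
$$\Pr\big(q_n\in K(\Delta')\setminus Q\big)\le\delta2^{-n}.$$
Put $K_n=K(\Delta')$ and make $\Delta'$ the current interval.

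We have $\partial\varphi_n=\{0\}$ on $K_n$. Thus, if $q_n\notin K_n$, then $q_n'=\operatorname{prox}_{r_n\varphi_n}(q_n)\notin K_n$, and $\varphi_n$ is positive at both points. Choose $\varepsilon_{n+1}\le\varepsilon_n$ so small that the event
$$\mathcal G_n=\{q_n\in Q\}\cup\{\varphi_n>\varepsilon_{n+1}b\text{ at both }q_n\text{ and }q_n'\}$$
has probability at least $1-2\delta2^{-n}$. In the second alternative, (2.6) shows that every continuation equals $\varphi_n$ near $q_n$ and near $q'_n$. It therefore answers $(q_n,r_n)$ as $\varphi_n$ does.

By induction, on $\mathcal G_1\cap\dots\cap\mathcal G_n$ all continuations of step $n$ produce the same first $n$ queries, answers and outputs. This event has probability at least $1-2\delta$.

*One stage.* Given the current set and an index $i$, take the family $K(\cdot)$ for $J'=J_i$, with current interval $\Delta_0$. If the step above were repeated forever, the intervals would shrink to a point $s$ belonging to all of them. The limiting instance would have $\Omega=D_s$. By (T3) and the assumed success, on this instance
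$$\Pr(\pi(x_n)\in J_i)\ge p-\delta$$
for all large $n$. End the stage at such an $n$, after at least one step. On every continuation of step $n$ we then have $\Pr(\pi(x_n)\in J_i)\ge p-3\delta$.

*Conclusion.* Perform infinitely many stages, taking $i=1,\dots,m$ cyclically. Let $\mathcal E$ be the event of success on the resulting $\varphi_\infty$. For each $i$ and infinitely many $n$,
$$\Pr\big(\mathcal E\cap\{\pi(x_n)\in J_i\}\big)\ge2p-1-3\delta=\delta.$$
Hence each of the $m$ disjoint events $\mathcal E\cap\{\lim\pi(x_n)\in\overline{J_i}\}$ has probability at least δ. This contradicts $m\delta>1$. □

## 3 Algorithms and convergence results

The following is the iteration of [1], with constant inner parameters and with γ allowed to reach $\mu\eta$.

**Algorithm 3.1** Let $F,S,V:H\to H$, where $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $S$ is nonexpansive, and $V$ is a $\rho$-contraction. Let $\mu>0$ and $0<\gamma\le\mu\eta$, and define $U$ by (2.1). For $x_0\in H$ and $\lambda_n,\alpha_n\in(0,1]$, put
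$$x_{n+1}=\lambda_n\gamma\big(\alpha_nVx_n+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)Ux_n.\tag{3.1}$$

The operator $\Phi=\mu F-\gamma S$ is monotone and Lipschitz. Conversely, every monotone Lipschitz Φ has this form: take $F=I+\Phi$, $S=I$ and $\mu=\gamma=\eta=1$.

We first determine what arbitrary methods can do.

**Theorem 3.1** *Let $\dim H\ge3$, and let Φ be of class* (M) *or* (D). *The following are equivalent.*

(a) *Φ is admissible.*

(b) *For every $R>0$, some deterministic method succeeds on all fixed point instances of radius $R$.*

(c) *For every $R>0$, there are $p>1/2$ and a randomized method that succeeds with probability at least $p$ on every minimization instance of radius $R$ having a solution.*

*The implication* (c)⇒(a) *holds for every $C^1$ mapping, whatever its zero set.*

*Proof* Taking $U=\operatorname{prox}_\varphi$ shows that (b) implies (c). Steps 1 and 2 prove that (a) implies (b). Steps 3–6 construct a trap for every nonadmissible Φ, which proves (c)⇒(a) by Lemma 2.4.

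**Step 1.** We prove (a)⇒(b) in class (M).

Take $\Psi=I$. For $k=1,2,\dots$, compute $z_{1/k,1/k}$ to within $1/k$ by iterating the contraction that defines it. The a posteriori estimate for contractions certifies this accuracy after finitely many evaluations of $U$. Always output the most recent certified point, and $0$ before the first. By Lemmas 2.2(i) and 2.3, the outputs converge to a solution.

**Step 2.** We prove (a)⇒(b) in class (D).

First, (P) holds for any distinct $x,y$ such that $[x,y]$ contains no zero of Φ. Indeed, subdivide the segment so that consecutive points lie in a common ball on which (P) holds, and apply (P) repeatedly.

Put $C_0=R\mathbb B$ and $Z=C_0\cap\Phi^{-1}(0)$. If the compact set $Z$ is nonempty, fix a continuous surjection ζ from the Cantor set onto $Z$. Given $C_n$, choose $x_n\in \mathrm{VI}(C_n,\Phi)$ as follows.

- If $C_n$ meets $Z$, let $x_n=\zeta(\min\zeta^{-1}(C_n))$.
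- Otherwise, let $x_n$ be the solution on $C_n$. It exists by Lemma 2.2(ii) and is unique by (P).

Query $x_n$ and put
$$C_{n+1}=\{y\in C_n:\|Ux_n-y\|\le\|x_n-y\|\}.$$
These sets are closed and convex, and $C_\infty=\bigcap C_n$ contains Ω.

If every $C_n$ meets $Z$, the numbers $\min\zeta^{-1}(C_n)$ are nondecreasing, so $x_n$ converges.

Otherwise, consider only those $n$ for which $C_n\cap Z=\emptyset$. Let $x_n\rightharpoonup w$ along a subsequence. Then $w\in C_\infty$, $\Phi w\ne0$ and $\langle\Phi x_n,w-x_n\rangle\ge0$. For a small fixed $\theta>0$, the points $y_n=w+\theta(x_n-w)$ lie in the ball given by regularity at $w$. Pseudomonotonicity on $C_n$ gives $\langle\Phi y_n,y_n-w\rangle\le0$, so (S) shows that the subsequence converges strongly. Its limit lies in $\mathrm{VI}(C_\infty,\Phi)$, which has at most one point. Hence the whole sequence converges.

In both cases the limit $x$ belongs to $\mathrm{VI}(C_\infty,\Phi)$. Since $\|Ux_n-x\|\le\|x_n-x\|\to0$, we have $x\in\Omega$. Thus $x\in\mathrm{VI}(\Omega,\Phi)$.

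**Step 3.** We construct a trap when Φ is $C^1$ and $\langle\Phi'(w)h,h\rangle<0$ for some $w$ with $\Phi w\ne0$ and some unit vector $h\perp\Phi w$.

Let $v=\Phi w/\|\Phi w\|$, and let $e$ be a unit vector orthogonal to $h$ and $v$. Put
$$x(a,b,s)=w+ah+bv+se,\qquad \psi(a,b,s)=-\frac{\langle\Phi x(a,b,s),h\rangle}{\langle\Phi x(a,b,s),v\rangle}.$$
At the origin, $\psi=0$ and $\psi_a>0$. Choose $r,\Lambda>0$ so that, on $[-r,r]^3$, the denominator is positive and
$$|\psi|\le\tfrac12,\qquad \psi_a+\psi\psi_b>0,\qquad|\psi_b|<\Lambda.$$
For $|s|<r$, let $\Gamma_s$ solve $\Gamma_s'(a)=\psi(a,\Gamma_s(a),s)$ with $\Gamma_s(0)=0$. It exists on $[-r,r]$, depends continuously on $s$, and satisfies $|\Gamma_s|\le r/2$ and $\Gamma_s''>0$.

Let $\mathcal K$ consist of the sets
$$K(g,\Delta)=\{x(a,b,s):|a|\le r,\ g(a)\le b\le r,\ s\in\overline\Delta\},$$
where $\Delta\subset(-r,r)$ is an open interval and $g$ is a convex $C^1$ function with $-r\le g<\Gamma_s$ for all $s\in\Delta$. The choice $g=-r$ shows that $\mathcal K\ne\emptyset$. Take $Q=\emptyset$, $\pi=\langle\,\cdot-w,h\rangle$ and $J=(-r,r)$. Lemma 2.2(ii) gives (T0).

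Given $K(g,\Delta)$ and $J'$, choose $s_0\in\Delta$ and $[a_0-\delta,a_0+\delta]\subset J'$ with $\delta>0$. Put
$$\chi(a)=\exp\big(-\Lambda(a-a_0)^2/(2\delta)\big),\qquad \tilde g=\Gamma_{s_0}-\varepsilon\chi.$$
For small $\varepsilon>0$, the function $\tilde g$ is convex and $g<\tilde g<\Gamma_{s_0}$. Moreover,
$$\tilde g'-\psi(a,\tilde g,s_0)=\varepsilon\Lambda\chi\,\frac{a-a_0}{\delta}+\big[\psi(a,\Gamma_{s_0},s_0)-\psi(a,\tilde g,s_0)\big],$$
and the bracket has modulus less than $\varepsilon\Lambda\chi$. By compactness, on some open interval $\Delta_0\subset\Delta$ containing $s_0$ we have $\tilde g<\Gamma_s$ and
$$(a-a_0)\big(\tilde g'(a)-\psi(a,\tilde g(a),s)\big)>0\quad\text{whenever }|a-a_0|\ge\delta.\tag{3.2}$$

The sets $K(\tilde g,\Delta')$, $\Delta'\subset\Delta_0$, satisfy (T1). The sets $D_s$ are their parallel planar slices, so (T2) holds.

A solution on $D_s$ must satisfy $b=\tilde g(a)$, because $\langle\Phi x,v\rangle>0$. At such a point,
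$$\langle\Phi x,\ h+\tilde g'(a)v\rangle=\langle\Phi x,v\rangle\big(\tilde g'(a)-\psi(a,\tilde g(a),s)\big).$$
If $|a-a_0|\ge\delta$, then by (3.2) a short move along the graph of $\tilde g$ towards $a_0$ violates the variational inequality. This proves (T3).

**Step 4.** We establish local estimates in the remaining cases.

From now on, Φ is either of class (M), or is $C^1$ and satisfies
$$\langle\Phi'(x)h,h\rangle\ge0\quad\text{whenever }\Phi x\ne0\text{ and }h\perp\Phi x.\tag{3.3}$$
Fix $w$ such that $0\notin\Phi w$ and Φ is not regular at $w$.

Separate $0$ from $\Phi w$ by a unit vector $v$. By Lemma 2.2(i), or by continuity, there are $B=B(w,r)$ and $c,c_1>0$ such that $\langle u,v\rangle\ge c$ and $\|u\|\le c_1$ for $u\in\Phi(B)$. In the smooth case we also arrange $\|\Phi'\|\le c_1$ on $B$.

Let $x$, $x+h$ and $y=x+\theta h-tv$ lie in $B$, where $0\le\theta\le\frac12$ and $t\ge0$. We claim that, for a constant $L>0$ independent of these choices,
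$$\langle u',h\rangle\le L\big(\langle u,h\rangle_++t\big)\quad\text{for all }u\in\Phi(x+h),\ u'\in\Phi y.\tag{3.4}$$

In class (M), the inequality $\langle u-u',(1-\theta)h+tv\rangle\ge0$ gives $\langle u',h\rangle\le\langle u,h\rangle+4c_1t$.

In the smooth case, put $\phi(s)=\langle\Phi(x+sh),h\rangle$. The component of $h$ along $\Phi(x+sh)$ has norm at most $|\phi(s)|/c$. Applying (3.3) to the orthogonal component gives $\phi'\ge-c_2|\phi|$, where $c_2=4rc_1/c$. Thus $e^{c_2s}\phi(s)$ is nondecreasing from any point at which it is positive, and $\phi(\theta)\le e^{c_2}\phi(1)_+$. Since $\langle\Phi y,h\rangle\le\phi(\theta)+2rc_1t$, this proves (3.4).

Taking $\theta=t=0$ gives
$$\langle u',h\rangle>0\ \Longrightarrow\ \langle u,h\rangle>0\qquad(u'\in\Phi x,\ u\in\Phi(x+h)).\tag{3.5}$$
By contraposition, Φ is pseudomonotone on $B$. Put $\theta_0=\min\{\frac12,\frac c{2L}\}$. Since $x-y=tv-\theta h$, estimate (3.4) also gives
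$$\langle u',x-y\rangle\ge\frac c2\big(t-\langle u,h\rangle_+\big)\quad\text{when }\theta\le\theta_0.\tag{3.6}$$

**Step 5.** We give a sufficient condition for a trap inside $B$.

Let $Q\subset B$ be a point or a compact segment, and put
$$O(Q)=\{y\in B:\langle u,q-y\rangle>0\text{ for all }u\in\Phi y,\ q\in Q\}.$$
This set is open, by compactness of $Q$ and Lemma 2.2(i) or continuity. By (3.5),
$$\mathrm{VI}\big(\operatorname{conv}(\{y\}\cup Q),\Phi\big)=\{y\}\quad\text{for }y\in O(Q).\tag{3.7}$$

Suppose that $N_\varepsilon\subset B$, $0<\varepsilon\le r/4$, are closed convex sets, increasing in ε, with intersection $Q$. Suppose also that there are a continuous π and an open interval $J$ such that
$$\operatorname{int}N_\varepsilon\cap O(Q)\cap\pi^{-1}(J')\neq\emptyset\tag{3.8}$$
for every ε and every open interval $J'\subset J$. We show that Φ has a trap.

Let $\mathcal K$ be the family of closed convex subsets of $B$ that contain some $N_\varepsilon$. Property (T0) follows from Lemma 2.2(i),(ii).

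Let $K\supset N_\varepsilon$ and $J'$ be given, and fix a line $\ell\supset Q$. Choose $y_0\notin\ell$ in the open set (3.8). Since $\dim H\ge3$, there is a vector $e$ not parallel to the plane through $\ell$ and $y_0$. Choose an open interval $\Delta_0\ni0$ of length at most one such that $y_s=y_0+se$ lies in the set (3.8) for $s\in\overline{\Delta_0}$. Define
$$K(\Delta)=\operatorname{conv}\big(\{y_s:s\in\overline\Delta\}\cup N_{\varepsilon|\Delta|}\big).$$
This set is weakly compact, belongs to $\mathcal K$ and lies in $N_\varepsilon$. Thus (T1) holds.

A point of $D_s$ can be written as $t_ny_{s_n}+(1-t_n)z_n$, where $t_n\in[0,1]$, $s_n\to s$, and $z_n\in N_{\varepsilon_n}$ with $\varepsilon_n\to0$. Every weak cluster point of $\{z_n\}$ lies in $Q$. Hence $D_s=\operatorname{conv}(\{y_s\}\cup Q)$, and (3.7) gives (T3). Different sets $D_s$ lie in different planes through ℓ, and each meets ℓ exactly in $Q$. This gives (T2).

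**Step 6.** We verify (3.8). Since Φ is not regular at $w$, either (P) or (S) fails on $B'=B(w,r/2)$.

*Suppose that* (P) *fails.* There are distinct $x_0,x_1\in B'$ and $u_j\in\Phi x_j$ with
$$\langle u_0,x_1-x_0\rangle\ge0\ge\langle u_1,x_1-x_0\rangle.$$
Let $Q$ be the central subsegment of $[x_0,x_1]$ of relative length $\theta_0/4$. For any $q,q'\in Q$ we can write $q'=q+\theta(x_j-q)$ with $j\in\{0,1\}$ and $0\le\theta\le\theta_0$. Also, $\langle u_j,x_j-q\rangle\le0$.

Apply (3.6) with $x=q$ and $h=x_j-q$. It follows that $q'-tv\in O(Q)$ for all $q'\in Q$ and $0<t<r/2$. Letting $t$ be small, we obtain (3.8) with
$$N_\varepsilon=Q+\varepsilon\mathbb B,\qquad\pi=\langle\,\cdot\,,x_1-x_0\rangle,\qquad J=\operatorname{int}\pi(Q).$$

*Suppose that* (S) *fails.* After passing to a subsequence, there are $w+h_n\in B'$ and $u_n\in\Phi(w+h_n)$ with
$$h_n\rightharpoonup0,\qquad\|h_n\|\to a>0,\qquad\langle u_n,h_n\rangle_+\to0.$$
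Take $Q=\{w\}$, $\pi=\|\cdot-w\|$, $J=(0,\theta_0a)$ and
$$N_\varepsilon=w+\overline{\operatorname{conv}}\{h_n:n\ge1/\varepsilon\}+\varepsilon\mathbb B.$$
Since $h_n\rightharpoonup0$, each $N_\varepsilon$ contains $w+\varepsilon\mathbb B$, and their intersection is $\{w\}$.

Put $t_n=\langle u_n,h_n\rangle_++1/n$ and fix $\theta\in(0,\theta_0)$. For large $n$, the point $w+\theta h_n-t_nv$ lies in $\operatorname{int}N_\varepsilon$, and it lies in $O(Q)$ by (3.6). Its distance from $w$ tends to $\theta a$. This proves (3.8) and completes the proof. □

For monotone Lipschitz operators, the explicit iteration (3.1) covers every operator that Theorem 3.1 permits.

**Theorem 3.2** *In Algorithm 3.1, put $\Phi=\mu F-\gamma S$ and $\Psi=\mu F-\gamma V$. Suppose that*

(i) $\alpha_n\to0$ *and* $\lambda_n/\alpha_n\to0$;

(ii) $\sum_n\lambda_n\alpha_n=\infty$;

(iii) $|\lambda_{n+1}-\lambda_n|+\lambda_n|\alpha_{n+1}-\alpha_n|=o(\lambda_n^2\alpha_n^2)$.

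*For example, one may take $\lambda_n=(n+1)^{-1/2}$ and $\alpha_n=(n+1)^{-1/5}$.*

(a) *Let Φ be admissible. For every constraint system with $\Sigma=\mathrm{VI}(\Omega,\Phi)\ne\emptyset$, whether or not Ω is bounded, $x_n$ converges strongly to the unique point of $\mathrm{VI}(\Sigma,\Psi)$.*

(b) *Let Φ be nonadmissible and $\dim H\ge3$. Then Algorithm 3.1, like every deterministic method, fails on some minimization instance.*

*Proof* Part (b) follows from Theorem 3.1.

For (a), the operator Ψ is Lipschitz and strongly monotone with $\sigma=\mu\eta-\gamma\rho>0$. By Lemmas 2.1 and 2.3, $z_n=z_{\lambda_n,\alpha_n}$ converges to the required point. In particular, it is bounded. We show that $\|x_n-z_n\|\to0$.

Write (3.1) as $x_{n+1}=W_nx_n$, and put $c=\gamma(1-\rho)/2$. The Lipschitz constant of $W_n$ is at most
$$\sqrt{1-2\lambda_n\mu\eta+\lambda_n^2\mu^2\kappa^2}+\lambda_n\gamma\big(1-\alpha_n(1-\rho)\big)\le1-2c\lambda_n\alpha_n+\tfrac12\lambda_n^2\mu^2\kappa^2.$$
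By (i), this is at most $1-c\lambda_n\alpha_n$ for large $n$.

By (2.3), $\|z_n-Uz_n\|=O(\lambda_n)$ and
$$\|W_nz_n-z_n\|=\lambda_n\mu\|Fz_n-FUz_n\|=O(\lambda_n^2)=o(\lambda_n\alpha_n).$$

The operator $E+\lambda_n\Phi_{\alpha_n}$ is $\sigma\lambda_n\alpha_n$-strongly monotone and vanishes at $z_n$. Evaluating it at $z_{n+1}$ and using (iii), we get
$$\sigma\lambda_n\alpha_n\|z_{n+1}-z_n\|\le\big\|(\lambda_n\Phi_{\alpha_n}-\lambda_{n+1}\Phi_{\alpha_{n+1}})z_{n+1}\big\|=o(\lambda_n^2\alpha_n^2).$$
Together, these estimates give
$$\|x_{n+1}-z_{n+1}\|\le(1-c\lambda_n\alpha_n)\|x_n-z_n\|+o(\lambda_n\alpha_n).$$
Now apply (ii) and Lemma 2.2(iv). □

Call Φ *solvable* if it satisfies condition (b) of Theorem 3.1. For affine operators with a zero, the usual strong monotonicity assumption turns out to be necessary.

**Corollary 3.1** *Let $\dim H\ge3$ and $\Phi x=A(x-z)$, where $A\ne0$ is bounded and linear. Then Φ is solvable if and only if it is strongly monotone.*

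*Proof* A strongly monotone Φ is admissible and of class (M), hence solvable. Conversely, a solvable Φ is admissible by the last assertion of Theorem 3.1.

If $A$ had rank one, (P) would fail along a nonzero vector in $\ker A\cap(\operatorname{ran}A)^\perp$. So its rank is at least two. For each $h\ne0$ there is then a point $w$ with $0\ne\Phi w\perp h$, and (P) gives $\langle Ah,h\rangle>0$.

Suppose that unit vectors $h_n$ satisfy $\langle Ah_n,h_n\rangle\to0$. Weak lower semicontinuity of this positive quadratic form gives $h_n\rightharpoonup0$. For every $t>0$, the points $w+th_n$ then violate (S). Hence $A$ is strongly monotone. □

**Corollary 3.2** *Let $\dim H\ge3$ and let $f:H\to\mathbb R$ be continuous and convex. Then $\partial f$ is solvable if and only if both of the following hold:*

(i) *no level set $\{f=t\}$ with $t>\inf f$ contains a nondegenerate segment;*

(ii) *$y_n\rightharpoonup w$ and $f(y_n)\to f(w)>\inf f$ imply $y_n\to w$.*

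*Proof* The operator $\partial f$ is of class (M), and $0\notin\partial f(w)$ means $f(w)>\inf f$.

If a pair violates (P), both points minimize $f$ on the segment joining them, so $f$ is constant there. Conversely, at relative interior points of such a segment, every subgradient is orthogonal to it. Thus (i) is equivalent to (P) holding near each nonminimizer.

A sequence as in (S) satisfies $f(y_n)\to f(w)$, by the subgradient inequality and weak lower semicontinuity. So (ii) implies (S). Conversely, let $y_n$ be as in (ii). For a small $\theta>0$, put $y_n'=w+\theta(y_n-w)$ and take $u_n\in\partial f(y_n')$. Then
$$(1-\theta)\langle u_n,y_n-w\rangle\le f(y_n)-f(y_n'),$$
and the right side has nonpositive upper limit. By (S), $y_n'\to w$, so $y_n\to w$. □

**Example 3.1** Let $\dim H\ge3$ and $\Phi=I-P_K=\nabla(\frac12d_K^2)$. This is the endpoint $\gamma=\mu\eta$ with $F=I$ and $S=P_K$. If $K$ is a closed ball, Algorithm 3.1 with the step sizes of Theorem 3.2 converges strongly whenever a solution exists. If $K$ is a half-space, Φ is not solvable by any method. Likewise, the subdifferential of the $\ell^1$ norm on $\mathbb R^3$ is not solvable.

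**Example 3.2** The number $1/2$ in Theorem 3.1(c) cannot be lowered. Let $\{a_k\}$ be dense in $\ell^2$, and put $g_k(x)=\|x\|^2-2\langle a_k,x\rangle-1$. With the standard basis $\{e_j\}$, define
$$f(x)=\langle x,e_1\rangle+\sum_{j\ge1}\frac{\langle x,e_j\rangle^2}{j}+\sum_{k\ge1}\frac{g_k(x)_+^2}{2^k(1+\|a_k\|)^2}.$$
This function is continuous and strictly convex. The origin is not a minimizer, since $f(-te_1)\le-t+5t^2$ for $0<t\le1$. By dominated convergence, $f(e_n/2)\to0=f(0)$. So $\partial f$ is not admissible.

For $w\ne0$, some $g_k(w)$ is positive. Then $f$ is strongly convex near $w$, and $\partial f$ is regular there. By Lemma 2.3, the method of Step 1 succeeds unless the unique solution is $0$. A fair coin toss between this method and the constant output $0$ therefore succeeds with probability at least $1/2$ on every instance.

**Remark 3.1** The characterization does not cover dimension two, nonsmooth nonmonotone operators, or sufficiency for nonmonotone $C^1$ operators outside class (D). The methods of Steps 1 and 2 are not claimed to be efficient. Theorem 3.2 uses $\lambda_n=o(\alpha_n)$, whereas [1] uses $\alpha_n=O(\lambda_n)$ and allows the inner parameters to vary. Finally, a nonadmissible operator may still be handled on restricted families of constraints. Theorem 3.1 shows that, in the classes considered here, some such restriction is unavoidable.
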